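\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{assPI}{Assumption (PI)}
\newtheorem*{assTP}{Assumption (TP)}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\de}{\partial}
\newcommand{\di}{\mathrm d}
\newcommand{\iu}{\mathrm i}
\newcommand{\bs}{\boldsymbol}
\newcommand{\defeq}{\vcentcolon=}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[Rigidity and a critical horizon for perturbed LQ Nash systems]{Rigidity and a critical horizon for perturbed linear-quadratic Nash systems}
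\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a linear-quadratic Nash system with non-degenerate noise still has a solution with Lipschitz feedbacks after a small non-quadratic change of the terminal costs. We find two obstructions, both compatible with strong displacement monotonicity. First, for $N\geq3$ symmetric players whose quadratic terminal cost depends on the barycentre of the others, adding a convolution term with a kernel of bounded Hessian leaves no such solution, on any horizon, unless the kernel is a quadratic polynomial. Second, for an explicit family of two-population games perturbed by smooth compactly supported functions of the barycentre, we compute a critical horizon of order $N^{3/2}$. Below it all sufficiently small perturbations admit such a solution, and beyond it no non-zero perturbation does.
\end{abstract}

\maketitle

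\section{Introduction}

This paper concerns the Nash system
\begin{equation}\label{NS}
\begin{dcases}
-\de_t u^i-\Delta u^i+\frac12|D_iu^i|^2+\sum_{j\neq i}D_ju^j\cdot D_ju^i=F^i\\
u^i(T,\cdot)=G^i,
\end{dcases}
\qquad i\in\{1,\dots,N\},
\end{equation}
posed on $[0,T]\times(\R^d)^N$. Its solutions provide the equilibrium feedbacks $\alpha^i=-D_iu^i$ of the game in which player $i$ steers $\di X^i_t=\alpha^i\,\di t+\sqrt2\,\di W^i_t$ and pays
\[
\mathbb E\biggl[\,\int_0^T\Bigl(\frac12|\alpha^i|^2+F^i(\bs X_t)\Bigr)\di t+G^i(\bs X_T)\biggr].
\]

Under displacement monotonicity, Lipschitz bounds on these feedbacks are known for two rather different classes of costs. In the first, the costs are nonlinear but the derivatives $D_jF^i$ and $D_jG^i$, $j\neq i$, are bounded. This is the framework of \cite{CR-CPAM,CJR} and, for games of controls, of \cite{JM}. In the second, the costs are quadratic forms, so that those derivatives grow linearly \cite{CR-DGA,Red}. Here Redaelli \cite[Theorem~2.4]{Red} obtains, for strongly monotone data with mean-field-like scaling and $N$ large, Hessian bounds which are uniform in $N$ and $T$, together with exponential convergence to the ergodic system, and proposes them as a starting point for a nonlinear theory. For open-loop controls, long-time results with nonlinear displacement monotone costs are given in \cite{CZ}.

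One would expect a theory containing both classes. The first test for it is the following question: \emph{if a small smooth function is added to quadratic monotone terminal costs, does \eqref{NS} still have a solution with Lipschitz feedbacks, and on which horizons?}

We show that the answer can be negative in two ways. For a large class of quadratic costs, every non-quadratic convolution term rules out Lipschitz feedbacks, however small the term and however short the horizon (Theorem~\ref{thmA}). Thus the boundedness of $D_jG^i$ required in \cite{CR-CPAM,CJR,JM} cannot be relaxed to linear growth without losing the Lipschitz bounds. Compactly supported functions of the barycentre are more delicate. In a two-population model covered by \cite{Red}, small perturbations of this kind are harmless up to an explicit horizon $T_N^*$, while for $T>T^*_N$ the only one admitting Lipschitz feedbacks is zero (Theorem~\ref{thmB}). The horizon $T^*_N$ does not tend to infinity as the perturbation tends to zero.

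The heuristic reason is seen by linearising \eqref{NS}:
\begin{equation}\label{lin}
-\de_tw^i-\Delta w^i+\sum_jD_ju^j\cdot D_jw^i+\sum_{j\neq i}D_ju^i\cdot D_jw^j=0.
\end{equation}
The symbol of the last sum may have non-real eigenvalues. If $u$ is quadratic, an oscillation of frequency $\bs\xi$ located at $\bs x$ can then be amplified at a rate of order $|\bs x||\bs\xi|$, whereas the noise damps it at the rate $|\bs\xi|^2$. Far from the origin the amplification prevails.

For deterministic games this lack of hyperbolicity was identified by Bressan and Shen \cite{BS}; see also \cite{Bre}. Bressan and Nguyen \cite{BN} studied the question closest to ours, and proved that linear feedback equilibria of deterministic discounted games with a one-dimensional state are stable under nonlinear perturbations. With non-degenerate noise and smooth bounded data, systems like \eqref{NS} are globally solvable \cite{XZ,CR-CPAM}, and the non-existence results of \cite{FdR,Wang} concern non-Markovian terminal payoffs. We know of no earlier obstruction to Lipschitz solvability of the uniformly parabolic system \eqref{NS} with monotone data, nor of a critical horizon of the kind found here.

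Several of our tools are borrowed. The proof of Theorem~\ref{thmA} transposes to spatial infinity the high-frequency argument for the necessity of hyperbolicity \cite{Lax,Met}. Theorem~\ref{thmB} is reduced to a semilinear Ornstein--Uhlenbeck equation with complex drift; that linear evolutions of this type can be bounded at some times and unbounded at others is known, see \cite{AV}. To treat the nonlinear problem without any smallness we prove a Carleman inequality for this operator, and we combine it with the method of self-improving Gaussian decay developed by Escauriaza, Kenig, Ponce and Vega for Hardy's uncertainty principle \cite{EKPV10,EKPV16}. Our last step is modelled on \cite{EKPV06}.

We leave open whether, in the situations just described, \eqref{NS} has classical solutions with non-Lipschitz feedbacks. We do not treat the endpoint $T=T_N^*$, and we compute the critical horizon only for the model introduced below.

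\section{Assumptions and outline of the main results}

Throughout, $N\geq2$ and the costs $F^i,G^i$ are of class $C^2$ with bounded second derivatives. For a symmetric $N\times N$ matrix $g$ we write $Q_g(\bs x)\defeq\frac12\sum_{j,l}g_{jl}\,x^j\cdot x^l$. The imaginary unit is $\iu$.

\begin{defn}
A \emph{classical solution} of \eqref{NS} is a solution $\bs u$ of class $C^{1,2}$ for $t<T$, with polynomial growth uniformly in $t$, such that $\bs u$ and $D\bs u$ are continuous up to $t=T$. It \emph{has Lipschitz feedbacks} if each $D_iu^i(t,\cdot)$ is Lipschitz continuous on $(\R^d)^N$, uniformly in $t\in[0,T]$.
\end{defn}

The Lipschitz constant may depend on $N$ and $T$ in any way, and nothing is asked of the other second derivatives. There is at most one such solution (Corollary~\ref{uniq}).

Our first result deals with pair interactions. Neither symmetry nor monotonicity is assumed.

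\begin{assPI}
There are symmetric matrices $g^i$ and functions $h^i,k^{ij}\in C^2(\R^d)$ with bounded Hessians such that
\[
G^i(\bs x)=Q_{g^i}(\bs x)+h^i(x^i)+\sum_{j\neq i}k^{ij}(x^i-x^j).
\]
\end{assPI}

\begin{thm}\label{thmA}
Let Assumption (PI) hold, and let $i\neq j$ be two players for which there is $\omega\in\R^N$ with
\begin{equation}\label{coupled}
\omega_i=\omega_j,\qquad (g^i\omega)_j\,(g^j\omega)_i>0.
\end{equation}
If for some $T>0$ system \eqref{NS} has a classical solution with Lipschitz feedbacks, then $k^{ij}$ and $k^{ji}$ are polynomials of degree at most two.
\end{thm}

Condition \eqref{coupled} holds whenever the linear forms $(g^i\omega)_j$ and $(g^j\omega)_i$ are independent on $\{\omega_i=\omega_j\}$, hence for an open dense set of matrices if $N\geq3$. For symmetric players we get a characterisation.

\begin{cor}\label{corA}
Let $N\geq3$, let the $F^i$ be quadratic forms, and let
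\[
G^i(\bs x)=\frac{g_0}2|x^i|^2+g_1\,x^i\cdot\bar x^{-i}+\frac{g_2}2|\bar x^{-i}|^2+\frac1{N-1}\sum_{j\neq i}k(x^i-x^j),
\qquad \bar x^{-i}\defeq\frac1{N-1}\sum_{j\neq i}x^j,
\]
where $(g_1,g_2)\neq(0,0)$ and $k\in C^2(\R^d)$ has bounded Hessian. Then \eqref{NS} has a classical solution with Lipschitz feedbacks for some $T>0$ if and only if $k$ is a polynomial of degree at most two.
\end{cor}

\begin{rmk}
Take $d=1$, $g_0=g_1=g_2=1$ and $k=\delta\cos$, with $0<\delta<\frac14$. These costs come from
\[
\mathcal G(x,m)=\frac12\Bigl(x+\int y\,\di m(y)\Bigr)^2+\delta\int\cos(x-y)\,\di m(y),
\]
which is Lasry--Lions monotone, and they are strongly displacement monotone, since $(D_{ij}G^i)_{i,j}\geq(\frac12-2\delta)I_N$. So neither kind of monotonicity, nor analyticity of the data, removes the obstruction.
\end{rmk}

We now turn to compactly supported perturbations. The players form two populations of the same size, with opposite preferences about the barycentre $\bar x\defeq\frac1N\sum_jx^j$.

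\begin{assTP}
We have $d=1$, $N$ is even, and there are labels $\lambda_i\in\{+1,-1\}$ with $\sum_i\lambda_i=0$, constants $a,\kappa>0$ and functions $\psi_\pm\in C^\infty_c(\R)$ such that
\[
F^i(\bs x)=\frac{a^2}2|x^i|^2+\Bigl(\lambda_ia\kappa-\frac{\kappa^2}{2N^2}\Bigr)\bar x^2,
\qquad
G^i(\bs x)=\frac a2|x^i|^2+\frac{\lambda_i\kappa}2\bar x^2+\psi_{\lambda_i}(\bar x).
\]
\end{assTP}

\begin{rmk}
For $\psi_\pm=0$, substitution shows that \eqref{NS} is solved on every horizon by
\begin{equation}\label{ubar}
\bar u^i(t,\bs x)=\frac a2|x^i|^2+\frac{\lambda_i\kappa}2\bar x^2+(T-t)\Bigl(a+\frac{\lambda_i\kappa}N\Bigr),
\end{equation}
so the unperturbed game already sits at an ergodic equilibrium. In this case all entries of $D^2F^i$ and $D^2G^i$ other than the $(i,i)$ one are $O(N^{-2})$, and $(D_{ij}F^i)_{i,j}$, $(D_{ij}G^i)_{i,j}$ are within $O(N^{-1})$ of $a^2I_N$, $aI_N$ in operator norm. Hence Assumptions (MF) and (SD) of \cite{Red} hold for large $N$.
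\end{rmk}

Given $a,b>0$, let $T^*(a,b)$ be the first positive root $T$ of
\begin{equation}\label{Tstar}
\int_0^{T}e^{2as}\cos(2bs)\,\di s=0.
\end{equation}

\begin{thm}\label{thmB}
Let Assumption (TP) hold, and set $T_N^*\defeq T^*\bigl(a,\kappa N^{-2}\sqrt{N-1}\bigr)$, so that
\[
0<T_N^*-\frac{\pi N^2}{4\kappa\sqrt{N-1}}<\frac1{2a}.
\]
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Let $T<T_N^*$ and $R>0$. There are $\delta,C>0$, depending on $a,\kappa,N,T,R$, such that, if $\psi_\pm$ are supported in $[-R,R]$ and $\|\psi\|\defeq\|\psi_+\|_{C^2}+\|\psi_-\|_{C^2}\leq\delta$, then \eqref{NS} has a classical solution with
\[
\|D(\bs u-\bar{\bs u})\|_\infty+\|D^2(\bs u-\bar{\bs u})\|_\infty\leq C\|\psi\|.
\]
\item Let $T>T_N^*$. Then \eqref{NS} has a classical solution with Lipschitz feedbacks if and only if $\psi_+=\psi_-=0$.
\end{enumerate}
\end{thm}

The two parts of Theorem~\ref{thmB} follow from two statements on a single complex equation in one space variable, written in the reversed time $s=T-t$. In both, $a,b>0$, $\mu\defeq a+\iu b$ and $T^*\defeq T^*(a,b)$.

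\begin{prop}\label{propE}
Let $T<T^*$, $R>0$, and let $\mathcal B\colon\Cx\times\Cx\to\Cx$ be $\R$-bilinear. If $v_0\in C_c^\infty(\R;\Cx)$ is supported in $[-R,R]$ and $\|v_0\|_{C^1}$ is small enough, then
\begin{equation}\label{OU}
\de_sv-v_{zz}+\mu(zv)_z=\mathcal B(v,v_z),\qquad v(0,\cdot)=v_0,
\end{equation}
has a solution on $[0,T]\times\R$, smooth for $s>0$, with $v$ and $v_z$ continuous and bounded by $C\|v_0\|_{C^1}$. The smallness threshold and $C$ depend only on $\mu,T,R,\mathcal B$.
\end{prop}

\begin{prop}\label{propU}
Let $T>T^*$ and $P\defeq\de_s-\de_z^2+\mu z\de_z+\frac\mu2$. Let $v\in C([0,T]\times\R;\Cx)$ be smooth for $0<s<T$, with $v_z$ bounded and $|Pv|\leq L|v|$ for some constant $L$. If $v(0,\cdot)$ has compact support, then $v(0,\cdot)=0$.
\end{prop}

The number $T^*$ is the time at which the fundamental solution of $P$, a complex Gaussian, stops decaying on the real line. Before $T^*$ we control the nonlinearity by extending $v$ holomorphically to sectors which shrink in time. After $T^*$ we show that the mere linear growth of $v$ forces it to decay faster than every Gaussian at earlier times, and then to vanish.

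\section{A priori bounds and the obstruction at infinity}

In this section we prove Theorem~\ref{thmA} and Corollary~\ref{corA}. For $p=(p^i_j)_{i,j}$ with $p^i_j\in\R^d$ we set
\[
H^i(p)\defeq\frac12|p^i_i|^2+\sum_{j\neq i}p^j_j\cdot p^i_j .
\]
Constants $c,C>0$ may depend on $N$, $T$, the data and the solution under consideration.

\subsection{Gradient bounds and uniqueness}

\begin{lem}\label{grad}
A classical solution with Lipschitz feedbacks satisfies
\begin{equation}\label{gradest}
|Du^i(t,\bs x)-DG^i(\bs x)|\leq C\bigl(1+(T-t)|\bs x|\bigr).
\end{equation}
\end{lem}

\begin{proof}
The field $\bs\alpha=(-D_ju^j)_j$ is continuous and uniformly Lipschitz in $\bs x$, hence of linear growth. Let $\di\bs X_r=\bs\alpha(r,\bs X_r)\,\di r+\sqrt2\,\di\bs W_r$ with $\bs X_t=\bs x$. It\^o's formula, localisation and the polynomial growth of $u^i$ give
\[
u^i(t,\bs x)=\mathbb E\biggl[G^i(\bs X_T)+\int_t^T\Bigl(F^i+\frac12|\alpha^i|^2\Bigr)(r,\bs X_r)\,\di r\biggr].
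\]
Let $\bs X'$ start from $\bs x+\bs y$, $|\bs y|\leq1$, with the same noise. By Gr\"onwall's lemma,
\[
|\bs X'_r-\bs X_r-\bs y|\leq C(T-t)|\bs y|,\qquad \mathbb E|\bs X_r-\bs x|\leq C\bigl(1+(T-t)|\bs x|\bigr).
\]
The running costs along the two paths differ by at most $C(1+|\bs X_r|)|\bs y|$, and
\[
|G^i(\bs X'_T)-G^i(\bs X_T)-DG^i(\bs x)\cdot\bs y|\leq C\bigl(1+|\bs X_T-\bs x|+(T-t)|\bs x|\bigr)|\bs y|.
\]
Take expectations, divide by $|\bs y|$ and let $\bs y\to0$.
\end{proof}

\begin{lem}\label{energy}
Let $w$ be a continuous vector-valued function on $[0,T]\times\R^m$, of class $C^{1,2}$ for $0<s<T$, with $w$ and $Dw$ of polynomial growth, such that
\[
|\de_sw-\Delta w|\leq L\bigl((1+|x|)|Dw|+|w|\bigr).
\]
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $w(0,\cdot)=0$, then $w=0$.
\item If $w(0,\cdot)$ has compact support, then for every $\Lambda_0>0$ there is $h>0$ such that
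\[
\int_0^h\!\!\int e^{\Lambda_0|x|^2}\bigl(|w|^2+|Dw|^2\bigr)<\infty .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Given $\Lambda\geq1$, $h>0$ and $x_0\in\R^m$, let $\varpi\defeq\exp(-\Lambda(1+s/h)|x-x_0|^2)$. For $s\leq h$, integration by parts and Young's inequality yield
\[
\frac{\di}{\di s}\int\varpi|w|^2+\int\varpi|Dw|^2\leq\int\varpi|w|^2\Bigl(\Bigl(C_0-\frac\Lambda h\Bigr)|x-x_0|^2+C_0(1+|x_0|^2)\Bigr),
\]
where $C_0$ depends only on $L$ and $\Lambda$. Taking $h=1/C_0$ we get
\[
\int\varpi|w|^2(s)+\int_0^s\!\!\int\varpi|Dw|^2\leq e^{1+|x_0|^2}\int e^{-\Lambda|x-x_0|^2}|w(0,x)|^2\,\di x,\qquad s\leq\min\{h,T\}.
\]
Part (a) follows by iteration. In case (b) the right-hand side is at most $Ce^{(1-\Lambda/2)|x_0|^2}$, while $\varpi\geq e^{-2\Lambda}$ on the unit ball centred at $x_0$. It remains to take $\Lambda$ large and to sum over a lattice of points $x_0$.
\end{proof}

\begin{cor}\label{uniq}
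System \eqref{NS} has at most one classical solution with Lipschitz feedbacks.
\end{cor}

\begin{proof}
By Lemma~\ref{grad} the gradients of two such solutions grow at most linearly. As $H^i$ is quadratic, Lemma~\ref{energy}(a) applies to their difference, with $s=T-t$.
\end{proof}

\subsection{Rescaling at infinity}

The next result says that the terminal costs, seen from far away, cannot excite an unstable mode of \eqref{lin}. We write $\hat\ell(\bs y)\defeq\int e^{-\iu\bs\xi\cdot\bs y}\ell(\bs\xi)\,\di\bs\xi$.

\begin{prop}\label{obstr}
Suppose that \eqref{NS} has a classical solution with Lipschitz feedbacks. Along a sequence $R\to\infty$, let $|\bs x_R|\leq CR$ and $p_R^i\defeq R^{-1}DG^i(\bs x_R)\to p^i$. For $\bs\xi\in(\R^d)^N$ define the $N\times N$ matrix $\mathsf A(\bs\xi)$ by
\[
\mathsf A(\bs\xi)_{ij}\defeq p^i_j\cdot\xi^j\quad(i\neq j),\qquad\mathsf A(\bs\xi)_{ii}\defeq0.
\]
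Let $O\subset(\R^d)^N\setminus\{0\}$ be open, let $\nu\colon O\to\{\Im\nu>0\}$ be smooth, and let $\ell\in C_c^\infty(O;\Cx^N)$ be a row vector such that $\ell\mathsf A=\nu\ell$. Then
\begin{equation}\label{obstreq}
\lim_{R\to\infty}\sum_i\int G^i(\bs x_R+\bs y)\,\hat\ell_i(\bs y)\,\di\bs y=0.
\end{equation}
\end{prop}

\begin{proof}
Let $\bs V_R\defeq((p_R^j)_j)_j\in(\R^d)^N$ and, for $0\leq\tau\leq RT$,
\[
w^i(\tau,\bs y)\defeq u^i\Bigl(T-\frac\tau R,\ \bs x_R+\tau\bs V_R+\bs y\Bigr)-R\,p^i_R\cdot\bs y.
\]
By \eqref{gradest} and the Lipschitz continuity of $DG^i$,
\begin{equation}\label{polyw}
|D\bs w(\tau,\bs y)|\leq C(1+\tau+|\bs y|),
\end{equation}
with $C$ independent of $R$. Since
\[
H^i(Rp_R+D\bs w)=R^2H^i(p_R)+R\,\bs V_R\cdot Dw^i+R\sum_{j\neq i}(p_R^i)_j\cdot D_jw^j+H^i(D\bs w),
\]
system \eqref{NS} becomes
\begin{equation}\label{resc}
\de_\tau w^i+\sum_{j\neq i}(p_R^i)_j\cdot D_jw^j=\frac1R\Bigl(\Delta w^i-H^i(D\bs w)+F^i(\bs x_R+\tau\bs V_R+\bs y)\Bigr)+c_R^i
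\end{equation}
for some constants $c_R^i$.

Let $\phi(\tau,\cdot)$ be the Fourier transform of $e^{\iu\tau\nu}\ell$. From $\ell\mathsf A=\nu\ell$ we obtain the adjoint equation
\[
\de_\tau\phi_j+\sum_{i\neq j}p^i_j\cdot D_j\phi_i=0.
\]
Every Schwartz seminorm of $\phi(\tau,\cdot)$ decays exponentially in $\tau$, because $\Im\nu\geq c$ on the support of $\ell$. Moreover $\phi(\tau,\cdot)$ annihilates polynomials, because $\ell$ vanishes near the origin.

Set $J(\tau)\defeq\sum_i\int w^i\phi_i\,\di\bs y$. Subtracting $w^i(\tau,0)$ from $w^i$ and using \eqref{polyw}, we find $|J(\tau)|\leq Ce^{-c\tau}$. Now test \eqref{resc} against $\phi$. The constants give no contribution, $F^i$ may be replaced by its first-order Taylor remainder, which is $O(|\bs y|^2)$, and the Laplacian is integrated by parts once. By \eqref{polyw} and the adjoint equation,
\[
|J'(\tau)|\leq C\bigl(|p_R-p|+R^{-1}\bigr)e^{-c\tau}.
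\]
Therefore $|J(0)|\leq C(e^{-cRT}+|p_R-p|+R^{-1})$, and $J(0)$ is the sum in \eqref{obstreq}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmA}]
We may assume $(i,j)=(1,2)$. Put $r_1\defeq(g^1\omega)_2$, $r_2\defeq(g^2\omega)_1$ and $r\defeq\sqrt{r_1r_2}/r_2\in\R\setminus\{0\}$. Fix $\theta\in\R^d\setminus\{0\}$ and let $x_R^l\defeq R\,\omega_l\theta$. The vectors $R^{-1}DG^l(\bs x_R)$ are bounded, so they converge along a sequence. As $x_R^1=x_R^2$, the limits satisfy $p^1_2=r_1\theta$ and $p^2_1=r_2\theta$.

For $\zeta\in\R^d$ let $\bs\xi_\zeta\defeq(\zeta,-\zeta,0,\dots,0)$. Only the first two columns of $\mathsf A(\bs\xi_\zeta)$ can be non-zero, and its upper left block is
\[
(\theta\cdot\zeta)\begin{pmatrix}0&-r_1\\ r_2&0\end{pmatrix}.
\]
Thus, when $\theta\cdot\zeta>0$, the number $\iu\sqrt{r_1r_2}\,\theta\cdot\zeta$ is a simple eigenvalue of $\mathsf A(\bs\xi_\zeta)$, with left eigenvector $(1,\iu r,0,\dots,0)$. Being simple, they extend to a smooth eigenvalue $\nu$, with $\Im\nu>0$, and a smooth left eigenvector $\ell^0$ on a neighbourhood $O$ of $\bs\xi_\theta$. We take $O$ inside $\{\xi^1\neq0,\ \xi^2\neq0\}$, and apply Proposition~\ref{obstr} to $\ell=\chi\ell^0$, where $\chi\in C_c^\infty(O)$ is arbitrary.

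By the choice of $O$, each $\hat\ell_l$ annihilates polynomials, as well as functions of polynomial growth which are independent of $y^1$ or of $y^2$. The only terms left in \eqref{obstreq} are then those containing $k^{12}$ and $k^{21}$, and they do not depend on $R$:
\[
\int\Bigl(k^{12}(y^1-y^2)\,\hat\ell_1(\bs y)+k^{21}(y^2-y^1)\,\hat\ell_2(\bs y)\Bigr)\di\bs y=0.
\]
Integrating in $y^2,\dots,y^N$ at fixed $y=y^1-y^2$ restricts $\ell$ to the subspace $\{\bs\xi_\zeta\}$. With $\chi_0(\zeta)\defeq\chi(\bs\xi_\zeta)$, this gives
\[
\int_{\R^d}\bigl(k^{12}(y)+\iu r\,k^{21}(-y)\bigr)\hat\chi_0(y)\,\di y=0.
\]
Hence the Fourier transform of the tempered distribution $k^{12}+\iu r\,k^{21}(-\,\cdot)$ vanishes near $\theta$. Since $\theta\neq0$ is arbitrary and $r$ does not depend on it, this distribution is a polynomial. So are its real and imaginary parts, and their degree is at most two because their Hessians are bounded.
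\end{proof}

\begin{proof}[Proof of Corollary~\ref{corA}]
If $\omega_1=\omega_2$, then $(g^1\omega)_2=(g^2\omega)_1=(g_1\omega_1+g_2\bar\omega^{-1})/(N-1)$. This is non-zero for $\omega=(0,0,1,\dots,1)$ if $g_2\neq0$, and for $\omega=(1,\dots,1)$ otherwise, so Theorem~\ref{thmA} applies. Conversely, if all the data are polynomials of degree at most two, looking for $u^i(t,\cdot)$ of the same form leads to a system of ordinary differential equations, which is solvable for small $T$.
\end{proof}

\begin{rmk}
If $h^l$ and $k^{lm}$ also have bounded gradients, Theorem~\ref{thmA} holds for every classical solution satisfying \eqref{gradest} with an extra factor $(1+|\bs x|)^\varrho$ on the right, where $0\leq\varrho<\frac12$. Indeed, in that case $|p_R-p|\leq C/R$, the bound \eqref{polyw} becomes $CR^\varrho(1+\tau+|\bs y|)^2$, and the same proof gives $|J(0)|\leq CR^{2\varrho-1}$. In particular, suppose that the $F^l$ are quadratic forms and that the problem with terminal costs $Q_{g^l}$ has a quadratic solution $\bar{\bs u}$ on $[0,T]$. If \eqref{coupled} holds and $k^{ij}$ is not affine, then no classical solution has $D\bs u-D\bar{\bs u}$ bounded.
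\end{rmk}

\section{The critical horizon}

We prove Propositions~\ref{propE} and \ref{propU}, and then deduce Theorem~\ref{thmB}.

\subsection{Complex Gaussians}

Up to a factor depending on $s$, the function $e^{-\Phi(s)z^2/2}$ solves $Pv=0$ when
\begin{equation}\label{Ric}
\Phi'=-2\Phi^2-2\mu\Phi.
\end{equation}
The non-zero solutions are $\Phi=1/\Gamma_\gamma$, where
\[
\Gamma_\gamma(s)\defeq\gamma e^{2\mu s}+\frac{e^{2\mu s}-1}\mu,\qquad\gamma\in\Cx.
\]
We write $\Phi+\frac\mu2=A+\iu B$ with $A,B$ real. Then \eqref{Ric} gives
\begin{equation}\label{eqB}
B'=-4AB+ab.
\end{equation}

\begin{lem}\label{gauss}
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item We have $\frac\pi{4b}<T^*<\min\{\frac\pi{2b},\frac\pi{4b}+\frac1{2a}\}$. Moreover $\Re\Gamma_0>0$ on $(0,T^*)$ and $\Re\Gamma_0<0$ on $(T^*,\frac\pi{2b}]$.
\item If $|\gamma-\iu/b|>1/b$, then $\Gamma_\gamma\neq0$ on $[0,\infty)$, and $\Phi=1/\Gamma_\gamma$ satisfies $B>0$ there.
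\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $\Re\Gamma_0$ is twice the integral in \eqref{Tstar}. It increases on $[0,\frac\pi{4b}]$ and decreases on $[\frac\pi{4b},\frac\pi{2b}]$. At $s=\frac\pi{4b}+\frac{\arg\mu}{2b}$ it equals $-\Re\mu^{-1}<0$, and $\arg\mu<\min\{\frac\pi2,\frac ba\}$.

(b) The hypothesis means that $\gamma\neq0$ and $B(0)>0$. By \eqref{eqB}, $B$ stays positive as long as $\Phi$ is defined. If $\Gamma_\gamma$ had a first zero $s_1>0$, then $A+\iu B=\frac\mu2\coth(\mu(s-s_1))$. Hence $B=\frac{ab}3(s-s_1)+O(|s-s_1|^3)$ would be negative just before $s_1$.
\end{proof}

\subsection{Existence below the critical horizon}

Fix $T<T^*$ and $R>0$. Let $\Phi=\alpha-\iu\beta$ solve \eqref{Ric} with $\Phi(0)=\alpha_0-\iu b/4$. If $\alpha_0$ is large, then
\begin{equation}\label{ab}
\alpha>0,\qquad0<\beta<\frac b2\qquad\text{on }[0,T].
\end{equation}
Indeed, $\gamma=1/\Phi(0)$ has small modulus and small positive argument. Therefore $\gamma e^{2\mu s}$ is small, has positive imaginary part on $[0,T]$, and has positive real part for $s\leq\frac\pi{8b}$. Since $\Im\Gamma_0\geq0$ on $[0,\frac\pi{2b}]$, Lemma~\ref{gauss}(a) shows that $\Gamma_\gamma$ stays in the open first quadrant. The bound $\beta<\frac b2$ is Lemma~\ref{gauss}(b).

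Choose $\varepsilon>0$ so small that $\vartheta\defeq\frac\pi4+\frac12\arg\Phi-\varepsilon$ is positive on $[0,T]$. By \eqref{Ric}, $\vartheta'=\beta-b<0$. Fix $m\in(\tan\vartheta(0),1)$ and define
\[
\Sigma_s\defeq\{\rho e^{\iu\phi}:\rho\in\R,\ |\phi|\leq\vartheta(s)\},\qquad
\Omega_s\defeq\{z\in\Sigma_s:|\Im z|\leq m(|\Re z|-R)_+\}.
\]
Note that $\Omega_s$ contains $\R$. Let $J_s$ be the segment joining $\Phi(s)$ to $\overline{\Phi(s)}$, and let
\[
E_s(z)\defeq\max_{\Theta\in J_s}\bigl|e^{-\Theta z^2/2}\bigr|.
\]
For $z\in\Sigma_s$ and $\Theta\in J_s$ we have $|\arg(\Theta z^2)|\leq\frac\pi2-2\varepsilon$, so $e^{-C|z|^2}\leq E_s(z)\leq e^{-c|z|^2}$ on $\Sigma_s$.

If $f\colon\R\to\Cx$ extends continuously to $\Omega_s$ and holomorphically to its interior, we set $\|f\|_s\defeq\sup_{\Omega_s}|f|/E_s$. By reflection, $\|\bar f\|_s=\|f\|_s$. Since $\mathcal B(f,g)$ is a linear combination of $fg$, $\bar fg$, $f\bar g$ and $\bar f\bar g$, it follows that
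\begin{equation}\label{alg}
\|\mathcal B(f,g)\|_s+\|z\,\mathcal B(f,g)\|_s\leq C\|f\|_s\|g\|_s.
\end{equation}

For small $t>0$, the linear part of \eqref{OU} is solved by Mehler's formula
\[
K_tf(z)=\frac{e^{-\mu t}}{\sqrt{2\pi\sigma}}\int_\R e^{-\frac{(z'-y)^2}{2\sigma}}f(y)\,\di y,\qquad z'\defeq e^{-\mu t}z,\quad\sigma\defeq\frac{1-e^{-2\mu t}}\mu=2t+O(t^2),
\]
which defines an entire function of $z$ when $f$ is bounded.

\begin{lem}\label{mehler}
There are $t_0,C>0$ such that, for $0\leq r<s\leq T$ with $t\defeq s-r\leq t_0$,
\[
\|K_tf\|_s\leq C\|f\|_r,\qquad\|\de_zK_tf\|_s\leq Ct^{-1/2}\|f\|_r+C\|zf\|_r.
\]
\end{lem}

\begin{proof}
By symmetry and continuity it is enough to consider $z\in\Omega_s$ with $\Re z>0$. All error terms below are uniform, and $t_0$ is decreased when necessary.

\emph{Step 1: a saddle point.} For $\Theta\in J_r$, the flow of \eqref{Ric} at time $t$ is $\Theta_t=e^{-2\mu t}\Theta/(1+\sigma\Theta)$. Choose $\Theta\in J_r$ minimising $\Re(\Theta_tz^2)$, and set $y_*\defeq z'/(1+\sigma\Theta)$. The derivative of $\Theta_tz^2$ with respect to $\Theta$ is $y_*^2$, so minimality gives $\Re((\Theta'-\Theta)y_*^2)\geq0$ for all $\Theta'\in J_r$. Hence
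\begin{equation}\label{online}
E_r(y)=\bigl|e^{-\Theta y^2/2}\bigr|\qquad\text{for all }y\in\R y_*.
\end{equation}
Completing the square,
\begin{equation}\label{square}
\sigma^{-1}(z'-y)^2+\Theta y^2=\Theta_tz^2+(\sigma^{-1}+\Theta)(y-y_*)^2.
\end{equation}

\emph{Step 2: $y_*\in\Sigma_r$.} We have $\arg y_*=\arg z-t(b+2\Im\Theta)+O(t^2)$, and $b+2\Im\Theta\geq b-2\beta(r)\geq c$ by \eqref{ab}. Thus $\arg y_*\leq\vartheta(s)\leq\vartheta(r)$. If $\arg y_*<0$, then $\Im y_*^2<0$, and \eqref{online} forces $\Theta=\Phi(r)$. In that case
\[
\arg y_*\geq-\vartheta(s)-t(b-2\beta(r))+O(t^2)=-\vartheta(r)+t\beta(r)+O(t^2)\geq-\vartheta(r).
\]

\emph{Step 3: $|e^{-\Theta_tz^2/2}|\leq E_s(z)$.} It suffices to show that $\Re\Theta_t\geq\alpha(s)$ and $|\arg\Theta_t|\leq-\arg\Phi(s)$, since then $\Theta_t$ is an element of $J_s$ multiplied by a real number not smaller than $1$. This is clear if $\Theta=\Phi(r)$. Otherwise
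\[
\Theta_t-\Phi(s)=\frac{e^{-2\mu t}(\Theta-\Phi(r))}{(1+\sigma\Theta)(1+\sigma\Phi(r))}
\]
has argument $\frac\pi2-2t(b+\Im\Theta-\beta(r))+O(t^2)$, which lies in $(0,\frac\pi2)$ by \eqref{ab}. So $\Re\Theta_t\geq\alpha(s)$ and $\arg\Theta_t\geq\arg\Phi(s)$. Finally, as $\arg\Phi$ is decreasing,
\[
\arg\Theta_t=\arg\Theta-2t(b+\Im\Theta)+O(t^2)\leq\arg\Theta\leq-\arg\Phi(r)\leq-\arg\Phi(s).
\]

\emph{Step 4: change of contour.} Let $\mathcal C\subset\Cx$ be the graph of the function which sends $x\in\R$ to the projection of $x\tan(\arg y_*)$ onto the interval $[-m(|x|-R)_+,m(|x|-R)_+]$. This graph is $m$-Lipschitz, lies in $\Omega_r$ by Step 2, and agrees with $\R y_*$ outside a disc $\{|y|\leq R_1\}$ of fixed radius. By Cauchy's theorem we may integrate over $\mathcal C$ in the formula for $K_tf(z)$. Let $I(y)\defeq|e^{-(z'-y)^2/2\sigma}|E_r(y)$, and fix $R_2$ large compared with $R_1$.

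Suppose first that $|z|\geq R_2$. On the part of $\mathcal C$ where $|y|>R_1$, by \eqref{online}, \eqref{square}, Step 3 and $\vartheta(0)<\frac\pi4$,
\[
I(y)\leq E_s(z)\,e^{-c|y-y_*|^2/t},\qquad\Bigl|\frac{z'-y}\sigma\Bigr|\leq C\Bigl(\frac{|y-y_*|}t+|y|\Bigr),
\]
where the second bound uses $(z'-y_*)/\sigma=\Theta y_*$. Where $|y|\leq R_1$, the ratio $(z'-y)/z$ is close to $1$. There $I(y)\leq e^{-c|z|^2/t}$, and $t^{-3/2}|z|e^{-c|z|^2/t}\leq CE_s(z)$ for small $t$.

Suppose now that $|z|\leq R_2$. Then $E_s(z)\geq c$ and $y_*=z+O(t)$. Since $z\in\Omega_s$, the point $y_0\in\mathcal C$ with $\Re y_0=\Re z$ satisfies $y_0=z'+O(t)$. As $m<1$, on the whole of $\mathcal C$ we get
\[
I(y)\leq Ce^{-c|y-y_0|^2/t},\qquad\Bigl|\frac{z'-y}\sigma\Bigr|\leq C\Bigl(\frac{|y-y_0|}t+1\Bigr).
\]
Differentiating in $z$ multiplies the integrand by $-e^{-\mu t}(z'-y)/\sigma$. In both cases the two estimates therefore follow by integrating over $\mathcal C$.
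\end{proof}

\begin{proof}[Proof of Proposition~\ref{propE}]
Write $[f]_s\defeq\|f\|_s+\|f_z\|_s$. Extending $v_0$ and $v_0'$ by zero to $\Omega_0$, we have $[v_0]_0\leq C\|v_0\|_{C^1}$. Suppose that $v$ has been constructed up to time $r$. For $r\leq s\leq\min\{r+t_0,T\}$ consider the equation
\[
v(s)=K_{s-r}v(r)+\int_r^sK_{s-r'}\mathcal B(v,v_z)(r')\,\di r',
\]
among functions with $v,v_z$ continuous and $\sup_s[v(s)]_s<\infty$. Since $\de_zK_t=e^{-\mu t}K_t\de_z$, Lemma~\ref{mehler} bounds the norm of the first term by $C[v(r)]_r$. By Lemma~\ref{mehler} and \eqref{alg}, the integral is a bounded bilinear expression in $v$. If $[v(r)]_r$ is small, the contraction principle gives a solution with $\sup_s[v(s)]_s\leq2C[v(r)]_r$.

Finitely many steps cover $[0,T]$, and $E_s\leq1$ on $\R$ gives the stated bounds. The function $v$ solves \eqref{OU} in the sense of distributions, so it is smooth for $s>0$ by interior parabolic regularity.
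\end{proof}

\subsection{Unique continuation beyond the critical horizon}

We begin with a Carleman inequality. The gradient term has the favourable sign because $ab>0$ and $B>0$.

\begin{lem}\label{carl}
On an open interval $I$, let $\Phi$ solve \eqref{Ric} with $B>0$, let $\eta=\eta_1+\iu\eta_2$ solve $\eta'=-2(A+\iu B)\eta$, and let $\chi$ be smooth and real. Set $q\defeq\chi'+\Re(\eta^2)$ and
\[
\mathcal M\defeq B\Bigl(\frac qB\Bigr)'-\frac{ab}B\eta_2^2-\Bigl(\frac{B'}{2B}\Bigr)^2,\qquad\varpi\defeq\exp\bigl(z^2\Re\Phi+2\eta_1z+2\chi\bigr).
\]
Then, for all $v\in C_c^\infty(I\times\R;\Cx)$,
\begin{equation}\label{carleq}
\iint\varpi\Bigl(\mathcal M|v|^2+\frac{ab}B\bigl|v_z+(\Phi z+\eta_1)v\bigr|^2\Bigr)\leq\iint\varpi|Pv|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi\defeq\frac12\Phi z^2+\eta z+\chi$ and $f\defeq e^\varphi v$. The equations for $\Phi$ and $\eta$ give $e^\varphi Pv=\mathcal Sf+\mathcal Af$, where
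\[
\mathcal S\defeq-\de_z^2+2\iu(Bz+\eta_2)\de_z+\iu B-q,\qquad
\mathcal A\defeq\de_s+2(Az+\eta_1)\de_z+A-\iu\Im(\eta^2)
\]
are respectively symmetric and antisymmetric in $L^2(I\times\R)$. Hence
\[
\|e^\varphi Pv\|^2\geq\|\mathcal Sf\|^2+\langle[\mathcal S,\mathcal A]f,f\rangle.
\]
Using first $\eta_2'=-2(A\eta_2+B\eta_1)$ and then \eqref{eqB}, we compute
\[
\begin{split}
[\mathcal S,\mathcal A]&=-4A\de_z^2-\iu B'(2z\de_z+1)+8\iu A\eta_2\de_z+q'\\
&=-\frac{B'}B\mathcal S+\frac{ab}B\bigl(-(\de_z-\iu\eta_2)^2-\eta_2^2\bigr)+B\Bigl(\frac qB\Bigr)'.
\end{split}
\]
To conclude, note that $\|\mathcal Sf\|^2-\langle\frac{B'}B\mathcal Sf,f\rangle\geq-\|\frac{B'}{2B}f\|^2$ and that $f_z-\iu\eta_2f=e^\varphi(v_z+(\Phi z+\eta_1)v)$.
\end{proof}

By truncation in $z$, inequality \eqref{carleq} extends to smooth functions $v$ which have compact support in time and satisfy $\iint e^{(\Re\Phi+\varepsilon)z^2}(|v|^2+|v_z|^2)<\infty$ for some $\varepsilon>0$. This integrability is not known in advance for the weights we need, so we reach them by a continuous deformation.

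\begin{proof}[Proof of Proposition~\ref{propU}]
Write $e(v)\defeq|v|^2+|v_z|^2$, and note that $e(v)\leq C(1+z^2)$. Fix $S$ with $T^*<S<\min\{T,\frac\pi{2b}\}$.

\emph{Step 1: a path of weights.} The set
\[
\mathcal U\defeq\{\gamma\in\Cx:\ \Re\Gamma_\gamma(S)<0,\ |\gamma-\iu/b|>1/b\}
\]
is an open half-plane minus a closed disc, so it is path connected. It contains $\gamma_0\defeq-\rho_0e^{-\iu bS}$ for large $\rho_0$. In fact $\Re\Gamma_{\gamma_0}<0$ on the whole of $[0,S]$, because $\cos(b(2s-S))\geq\cos(bS)>0$ there. Since $\Re\Gamma_0(S)<0$ by Lemma~\ref{gauss}(a), the set $\mathcal U$ also contains $\gamma_1\defeq-\rho(1+\iu)$ for every small $\rho>0$. This is where $T>T^*$ is used.

Fix such a $\rho$. For $\theta\in[0,1]$ let $\gamma_\theta$ be a path in $\mathcal U$ from $\gamma_0$ to $\gamma_1$, and let $\tau_\theta\defeq0$. For $\theta\in[1,2]$ let $\gamma_\theta\defeq\gamma_1$ and $\tau_\theta\defeq(\theta-1)(T-S)$. Define
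\[
I_\theta\defeq[\tau_\theta,\tau_\theta+S],\qquad\Phi_\theta(s)\defeq1/\Gamma_{\gamma_\theta}(s-\tau_\theta),\qquad\alpha_\theta\defeq\Re\Phi_\theta.
\]
By Lemma~\ref{gauss}(b) and compactness, $\Phi_\theta$ is bounded and the corresponding $B$ is bounded away from zero, uniformly in $\theta$.

Let $I_\theta^{\rm end}$ be the union of the two intervals of length $h$ at the ends of $I_\theta$. There are $h,\varepsilon_1>0$, independent of $\theta$, such that
\begin{equation}\label{ends}
\iint_{I_\theta^{\rm end}\times\R}e^{(\alpha_\theta+\varepsilon_1)z^2}e(v)<\infty.
\end{equation}
Indeed, $\alpha_\theta$ is negative at the right endpoint of $I_\theta$ for all $\theta$, and at the left one for $\theta\geq1$. For $\theta\leq1$ the left endpoint is $0$, and Lemma~\ref{energy}(b) applies.

\emph{Step 2: improvement of decay.} Call $\theta$ \emph{good} if $\iint_{I_\theta\times\R}e^{(\alpha_\theta+\varepsilon)z^2}e(v)<\infty$ for some $\varepsilon>0$. We claim that for good $\theta$ one can take $\varepsilon=\varepsilon_0$, with $\varepsilon_0>0$ independent of $\theta$.

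Given $\eta_0\in\Cx$, we use Lemma~\ref{carl} with $\Phi=\Phi_\theta$ and
\[
\eta(s)=k(s)\eta_0,\qquad k(s)\defeq\exp\Bigl(-2\int_{\tau_\theta}^s(A+\iu B)\Bigr),\qquad\chi(s)=K\int_{\tau_\theta}^s(r-\tau_\theta)B(r)\,\di r.
\]
Then $\mathcal M\geq KB-C(1+|\eta_0|^2)$. So $\mathcal M\geq2L^2+1$ if $K=C_1(1+|\eta_0|^2)$, with $C_1$ large and independent of $\theta$. Let $\zeta$ be a cut-off function, compactly supported in the interior of $I_\theta$ and equal to $1$ on $I_\theta'\defeq I_\theta\setminus I_\theta^{\rm end}$. As $\theta$ is good, \eqref{carleq} applies to $\zeta v$. We have $|P(\zeta v)|^2\leq2L^2|\zeta v|^2+2|\zeta'v|^2$, and the first term is absorbed by the left-hand side. We also have $|\chi|\leq C(1+|\eta_0|^2)$, $2\eta_1z\leq\varepsilon_1z^2+\eta_1^2/\varepsilon_1$ and
\[
e(v)\leq C(1+z^2)(1+|\eta_0|^2)\bigl(|v|^2+|v_z+(\Phi z+\eta_1)v|^2\bigr).
\]
Together with \eqref{ends}, these give
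\[
\iint_{I_\theta'\times\R}e^{\alpha_\theta z^2+2z\Re(k\eta_0)}\,\frac{e(v)}{1+z^2}\leq C_\theta\,e^{C_2|\eta_0|^2},
\]
where $C_\theta<\infty$ is independent of $\eta_0$, and $C_2$ is independent of both $\eta_0$ and $\theta$. Multiply by $e^{-(C_2+1)|\eta_0|^2}$ and integrate over $\eta_0\in\Cx$. On the left this produces a constant multiple of $\exp(|k|^2z^2/(C_2+1))$. Since $|k|$ is bounded below uniformly in $\theta$, the claim follows on $I_\theta'$, and on $I_\theta^{\rm end}$ it is \eqref{ends}.

\emph{Step 3: decay faster than every Gaussian.} The value $\theta=0$ is good, because $\Re\Phi_0<0$ on $I_0$. There is $\delta>0$ such that $|\theta'-\theta|\leq\delta$ implies $I'_{\theta'}\subset I_\theta$ and $\alpha_{\theta'}\leq\alpha_\theta+\varepsilon_0/2$ on $I'_{\theta'}$. By Step 2 and \eqref{ends}, if $\theta$ is good then so is $\theta'$. Hence every $\theta\in[0,2]$ is good.

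For $s\in[\rho,2\rho]$ we have $\Gamma_{\gamma_1}(s)=2s-\rho-\iu\rho+O(\rho^2)$, so $\Re(1/\Gamma_{\gamma_1}(s))\geq\frac1{4\rho}$ when $\rho$ is small. Finitely many intervals $[\tau_\theta+\rho,\tau_\theta+2\rho]$, $\theta\in[1,2]$, cover $[\rho,T-S]$. As $\rho$ is arbitrarily small, we conclude that
\begin{equation}\label{super}
\iint_{I\times\R}e^{\Lambda z^2}e(v)<\infty\qquad\text{for all $\Lambda>0$ and all compact }I\subset(0,T-S).
\end{equation}

\emph{Step 4: vanishing.} Fix $s_0\in(0,T-S)$. For large $K$ we use Lemma~\ref{carl} with
\[
\Phi=0,\qquad\eta(s)=K\Bigl(1+\frac{\iu a}b\Bigr)e^{-\mu(s-s_0)},\qquad\chi(s)=-\frac a4K^2(s-s_0)^2.
\]
Now $B=\frac b2$ and $\mathcal M=\chi''-2a\eta_1^2+4b\eta_1\eta_2$. Thus $\mathcal M/K^2$ does not depend on $K$, and equals $\frac32a$ at $s_0$. Choose $h_0>0$ such that $I\defeq[s_0-2h_0,s_0+2h_0]\subset(0,T-S)$ and $\mathcal M\geq aK^2$ on $I$. Let $\zeta$ be a cut-off function, compactly supported in the interior of $I$ and equal to $1$ for $|s-s_0|\leq h_0$.

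By \eqref{super} we may apply \eqref{carleq} to $\zeta v$, and for large $K$ the term $2L^2|\zeta v|^2$ is absorbed. Comparing the values of $\chi$ for $|s-s_0|\leq h_0/2$ with those on the support of $\zeta'$, we obtain, for every $\Lambda>0$,
\[
\iint_{|s-s_0|\leq h_0/2}e^{2\eta_1z}|v|^2\leq Ce^{-\frac38ah_0^2K^2}\iint_{I\times\R}e^{2\eta_1z}|v|^2\leq C_\Lambda\exp\Bigl(-\frac38ah_0^2K^2+\frac{CK^2}\Lambda\Bigr).
\]
On any bounded set, $e^{2\eta_1z}\geq e^{-CK}$. Taking $\Lambda$ large and letting $K\to\infty$, we find $v(s_0,\cdot)=0$. This holds for all $s_0\in(0,T-S)$, so $v(0,\cdot)=0$ by continuity.
\end{proof}

\subsection{Back to the Nash system}

\begin{proof}[Proof of Theorem~\ref{thmB}]
The bounds on $T_N^*$ follow from Lemma~\ref{gauss}(a). Let $W^i(s,\bs x)\defeq(u^i-\bar u^i)(T-s,\bs x)$, with $\bar{\bs u}$ as in \eqref{ubar}. System \eqref{NS} is equivalent to
\begin{equation}\label{eqW}
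\de_sW^i-\Delta W^i+a\,\bs x\cdot DW^i+\frac{\kappa\bar x}N\Bigl(\sum_j\lambda_jD_jW^i+\lambda_i\sum_{j\neq i}D_jW^j\Bigr)+H^i(D\bs W)=0,
\end{equation}
with $W^i(0,\bs x)=\psi_{\lambda_i}(\bar x)$. Put $n\defeq N/2$ and $z\defeq\sqrt N\bar x$. For functions of the form
\begin{equation}\label{form}
W^i(s,\bs x)=w_{\lambda_i}(s,z),
\end{equation}
equation \eqref{eqW} becomes the following system for $w=(w_+,w_-)$:
\begin{equation}\label{red}
\de_sw-w_{zz}+z\,\mathsf Mw_z+\mathsf q(w_z)=0,
\end{equation}
where
\[
\mathsf M\defeq aI_2+\frac\kappa{N^2}\begin{pmatrix}n-1&n\\-n&1-n\end{pmatrix},\qquad
\mathsf q_\pm(p)\defeq\frac{(n-\frac12)p_\pm^2+np_+p_-}N.
\]
The last matrix has trace $0$ and determinant $N-1$. So $\mathsf M$ has the eigenvalue $\mu=a+\iu b$, with $b=\kappa N^{-2}\sqrt{N-1}$. Let $\ell$ be a corresponding left eigenvector. Since $\mu\notin\R$, the map $p\mapsto\ell p$ is an $\R$-linear isomorphism from $\R^2$ to $\Cx$. Differentiating \eqref{red}, we see that $v\defeq\ell w_z$ solves \eqref{OU}, where $\mathcal B(\ell p,\ell p')\defeq-\ell\,D\mathsf q(p)p'$ and $v_0\in C_c^\infty(\R;\Cx)$.

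(a) Let $v=\ell p$ be the solution given by Proposition~\ref{propE}. Then
\[
w(s,z)\defeq(\psi_+(0),\psi_-(0))+\int_0^zp(s,y)\,\di y+\int_0^s\bigl(p_z-\mathsf q(p)\bigr)(r,0)\,\di r
\]
solves \eqref{red} with the required initial datum. Formula \eqref{form} gives a classical solution of \eqref{NS}, and the bounds on $v$ and $v_z$ give the stated estimate.

(b) If $\psi_\pm=0$, then $\bar{\bs u}$ is a solution. Conversely, let $\bs u$ be a classical solution with Lipschitz feedbacks. If $\sum_jy^j=0$, then $\bs W(s,\bs x+e^{as}\bs y)$ solves \eqref{eqW} with the same initial datum, and it also corresponds to a solution with Lipschitz feedbacks. By Corollary~\ref{uniq} it coincides with $\bs W$, so $\bs W$ depends on $\bs x$ only through $z$. Exchanging two players with the same label and using uniqueness again, we obtain \eqref{form}.

The function $v=\ell w_z$ is continuous, and it is smooth for $0<s<T$ by interior regularity. Since $D_iW^i=N^{-1/2}\de_zw_{\lambda_i}$ is Lipschitz in $\bs x$, the derivative $v_z$ is bounded. Hence \eqref{OU} gives
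\[
|Pv|=\Bigl|\mathcal B(v,v_z)-\frac\mu2v\Bigr|\leq L|v|
\]
for some $L$. By Proposition~\ref{propU}, $v_0=0$. Thus $\psi_+$ and $\psi_-$ are constant, and they vanish because they have compact support.
\end{proof}

\end{document}
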